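\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Sandwich Proof of the Gradient Ascent Guarantee\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Hassani, Soltanolkotabi and Karbasi that projected stochastic gradient ascent on a smooth monotone DR-submodular function $F$ reaches the value $\OPT/2-\epsilon$ in $O(1/\epsilon^2)$ steps. We keep their hypotheses, step sizes and constants. The proof has one lemma: the linear function $u\mapsto\ip{\nabla F(x)}{u}$ lies between $F(u)-F(x)$ and $F(u)+\frac L2\|u-x\|^2$. We apply the lower bound at the optimum and the upper bound at the next iterate. Their difference is the quantity that the projection controls. The same lemma covers stationary points, mirror ascent and weakly DR-submodular functions.
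\end{abstract}

\section{Introduction}

Diminishing returns make many nonconcave objectives tractable. Continuous functions with this property are called DR-submodular. They arise as relaxations of submodular set functions \cite{CCPV} and directly in budget allocation and revenue maximization \cite{BMBK}. The basic problem is to approximate
\[
\OPT=\max_{x\in\K}F(x),
\]
where $\K$ is convex, $F$ is monotone and DR-submodular, and only noisy gradients of $F$ are available.

Hassani, Soltanolkotabi and Karbasi \cite{HSK} proved that projected stochastic gradient ascent attains half of the optimum from any feasible start. Their error term depends on the variance of the gradient estimates and not on their size. The proof rests on the lattice inequality
\begin{equation}\label{eq:lattice}
\ip{\nabla F(x)}{y-x}\ge F(x\vee y)+F(x\wedge y)-2F(x),
\end{equation}
which compares the optimum with the \emph{current} iterate. A projection compares the optimum with the \emph{next} iterate, and the longest lemma of \cite{HSK} serves to reconcile the two. This suggests a question.
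\begin{quote}
Can the guarantee be read directly from the inequality that characterizes the projection?
\end{quote}
It can, if we work with the linear function $\ip{\nabla F(x)}{\cdot}$ in place of the tangent plane. For an $L$-smooth $F$ on a box with lowest corner $0$, and any two points $x,u$ of the box,
\begin{equation}\label{eq:sandwich}
F(u)-F(x)\;\le\;\ip{\nabla F(x)}{u}\;\le\;F(u)+\frac L2\|u-x\|^2 .
\end{equation}
The two halves of this sandwich may be used at different points $u$. We always use the lower half at a maximizer $x^*$.
\begin{itemize}
\item The upper half at $u=x$ shows in one line that a stationary point $x$ has value at least $\OPT/2$.
\item The upper half at the next iterate gives the main theorem of \cite{HSK}, their Theorem~4.3, exactly as stated there. The sandwich and two short displays take the place of their five Lemmas 7.1--7.5, and \eqref{eq:lattice} is not needed.
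\item For mirror ascent, one display changes. For weakly DR-submodular functions, only the coefficients of the sandwich change.
\end{itemize}
The gain is one of economy: the elementary tools that remain are standard, and Section~\ref{sec:related} credits them. The whole proof of the main theorem is Lemma~\ref{lem:sandwich} together with Section~\ref{sec:sgdproof}.

Three companion statements of \cite{HSK} are false if read literally. They concern convergence of the iterates, the radius in the mirror theorem, and a factor of two in the weakly submodular bound. In each case we prove a corrected statement and give an example showing that a correction is necessary. None of them affects the main theorem.

\section{Continuous submodular maximization}

Let $\X\subset\R^n$ be a product of compact intervals. The problem and the algorithms commute with translations, so we take $\X=\prod_{i=1}^n[0,a_i]$. Inequalities between vectors are coordinatewise, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and $[x]_i$ is the $i$th coordinate of $x$. The set $\K\subseteq\X$ is nonempty, closed and convex, and $x^*$ is a fixed maximizer of $F$ on $\K$.

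Throughout, $F:\X\to\R_+$ is continuously differentiable and \emph{monotone}, meaning $\nabla F\ge0$. It is \emph{weakly DR-submodular} with parameter $\gamma\in(0,1]$ if
\begin{equation}\label{eq:dr}
\nabla F(x)\ge\gamma\nabla F(y)\qquad\text{whenever }x\le y,
\end{equation}
and \emph{DR-submodular} if this holds with $\gamma=1$.

Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, we call $F$ \emph{$L$-smooth} if $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ on $\X$. In that case $\ip{\nabla F(x)-\nabla F(x+s(u-x))}{u-x}\le sL\|u-x\|^2$, and integration over $s\in[0,1]$ gives the usual bound
\begin{equation}\label{eq:smooth}
\ip{\nabla F(x)}{u-x}\le F(u)-F(x)+\frac L2\|u-x\|^2 .
\end{equation}

\section{Background and related work}\label{sec:related}

The factor $1/2$ for local optima goes back to Fisher, Nemhauser and Wolsey \cite{FNW}. Inequality \eqref{eq:lattice} was proved for multilinear extensions by Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. The later analyses of gradient ascent on $F$ that we know follow \cite{HSK} in starting from it or from a refinement of it. Chen, Hassani and Karbasi \cite{CHK} combine it with the regret bound of online gradient ascent. Their proof is short, but it assumes bounded gradient estimates, uses other step sizes, and does not give the rate $1/T$ in the absence of noise. Sadeghi and Fazel \cite{SF} treat exact gradients and bounded curvature. Pedramfar and Aggarwal \cite{PA24,PA26} give general reductions for bounded oracles, and show that the ratio $\gamma^2/(1+\gamma^2)$ is optimal for polynomially many feasible queries. For the full variance-dependent statement, the simplest earlier proof we know is the original one.

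The lower half of \eqref{eq:sandwich} is the inequality behind continuous greedy \cite{CCPV}. The upper half combines \eqref{eq:smooth} with the known fact $\ip{\nabla F(x)}{x}\le F(x)$, which is also used in online allocation \cite{EF}. Zhang et al.\ \cite{ZDCHY} estimate the inner products with $x^*$ and with $x$ separately, for the gradient of an auxiliary function. We absorb the noise by completing a square and then telescope, as is standard for convex objectives \cite{Lan,DGSX} and as \cite{HSK} also does. The identity used for mirror ascent is from \cite{CT}. Our contribution is to put all the information about $F$ into \eqref{eq:sandwich}, before any algorithm or noise appears, and to evaluate it at the two points that the projection compares.

The examples in the appendices also have precedents. Orabona and P\'al \cite{OP} showed that online mirror descent with decreasing steps can fail when the Bregman divergence is unbounded; see also \cite{FHPF}. Appendix~\ref{app:mirror} shows this effect with one objective and independent noise. Spirals are a classical source of nonconvergent iterations \cite{AMA,BN}. Appendix~\ref{app:spiral} builds one for a monotone DR-submodular quadratic.

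\section{Algorithms and main results}

The projected stochastic gradient method starts at any $x_1\in\K$ and sets
\begin{equation}\label{eq:update}
x_{t+1}=\mathcal P_\K(x_t+\mu_tg_t),
\end{equation}
where $\mathcal P_\K$ is the Euclidean projection. Equivalently, $x_{t+1}$ is the point of $\K$ with
\begin{equation}\label{eq:proj}
\mu_t\ip{g_t}{u-x_{t+1}}\le\ip{x_{t+1}-x_t}{u-x_{t+1}}\qquad\text{for all }u\in\K .
\end{equation}
The gradient estimates satisfy
\begin{equation}\label{eq:oracle}
\E[g_t\mid x_t]=\nabla F(x_t),\qquad \E\|g_t-\nabla F(x_t)\|_*^2\le\sigma^2 .
\end{equation}
Gradient ascent is the case $g_t=\nabla F(x_t)$. We assume $R>0$ and $L+\sigma>0$ below, so that the step sizes are defined.

\subsection{The quality of stationary points}

A point $x\in\K$ is \emph{stationary} if $\ip{\nabla F(x)}{u}\le\ip{\nabla F(x)}{x}$ for all $u\in\K$.

\begin{theorem}[{cf.\ \cite[Theorem 4.2]{HSK}}]\label{thm:stat}
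Let $F$ be monotone and weakly DR-submodular with parameter $\gamma$.
\begin{itemize}
\item[(i)] Every stationary point $x$ satisfies $F(x)\ge\frac{\gamma^2}{1+\gamma^2}\OPT$.
\item[(ii)] Suppose $F$ is $L$-smooth in the Euclidean norm, and run gradient ascent with a constant step $0<\mu\le1/L$. Then $F(x_t)$ is nondecreasing and every limit point of $(x_t)$ is stationary.
\end{itemize}
\end{theorem}

By compactness, the iterates converge to the set of stationary points, and $\lim_tF(x_t)$ obeys the bound in (i). This is the sense in which the convergence asserted in \cite{HSK} holds. The sequence need not have a single limit (Appendix~\ref{app:spiral}).

\subsection{(Stochastic) gradient methods}

The following is the main theorem.

\begin{theorem}[Stochastic gradient method, {\cite[Theorem 4.3]{HSK}}]\label{thm:sgd}
Let $F$ be monotone, DR-submodular and $L$-smooth in the Euclidean norm, and put $R^2=\sup_{x,y\in\K}\frac12\|x-y\|^2$. Run \eqref{eq:update} under \eqref{eq:oracle} with $\mu_t=1/(L+\frac\sigma R\sqrt t)$, and draw $\tau$ independently and uniformly from $\{1,\dots,T\}$. Then
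\begin{equation}\label{eq:main}
\E F(x_\tau)\ge\frac{\OPT}2-\left(\frac{R^2L+\OPT}{2T}+\frac{R\sigma}{\sqrt T}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:variants}
The term $\OPT/(2T)$ disappears if $\tau$ takes each of the values $1$ and $T+1$ with probability $1/(2T)$, and each value in between with probability $1/T$. If $\sigma=0$, the last iterate satisfies $F(x_{T+1})\ge\OPT/2-R^2L/(2T)$.
\end{remark}

\subsection{Stochastic mirror method}

Let $\|\cdot\|$ be any norm and let $\Phi$ be a mirror map, finite and continuous on $\K$, with Bregman divergence $D_\Phi(u,x)=\Phi(u)-\Phi(x)-\ip{\nabla\Phi(x)}{u-x}$. Mirror ascent sets
\begin{equation}\label{eq:mirror}
\nabla\Phi(y_{t+1})=\nabla\Phi(x_t)+\mu_tg_t,\qquad x_{t+1}=\arg\min_{u\in\K}D_\Phi(u,y_{t+1}).
\end{equation}
As usual for a mirror map \cite{Bubeck}, the iterates lie in the open set on which $\Phi$ is differentiable. We assume that $\Phi$ is $1$-strongly convex on $\K$, that is, $D_\Phi(u,x)\ge\frac12\|u-x\|^2$.

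\begin{theorem}[Stochastic mirror method, {cf.\ \cite[Theorem 4.7]{HSK}}]\label{thm:mirror}
Let $F$ be monotone, DR-submodular and $L$-smooth in $\|\cdot\|$. Run \eqref{eq:mirror} under \eqref{eq:oracle}, with $\tau$ as in Theorem~\ref{thm:sgd}. Then \eqref{eq:main} holds in each of the following cases:
\begin{itemize}
\item[(a)] $D_\Phi(x^*,x_t)\le R^2$ for all $t\le T$, and $\mu_t=1/(L+\frac\sigma R\sqrt t)$;
\item[(b)] $R^2=\max_\K\Phi-\min_\K\Phi$, the point $x_1$ minimizes $\Phi$ on $\K$, and $\mu_t=1/(L+\frac\sigma R\sqrt T)$.
\end{itemize}
\end{theorem}

The statement in \cite{HSK} pairs the radius and starting point of (b) with the steps of (a), while its proof uses the hypothesis of (a).\footnote{That statement says ``submodular''. The DR property is a standing assumption of its section and is used in its proof.} The printed pairing fails even for linear $F$ (Appendix~\ref{app:mirror}). Case (b) keeps the printed radius and bound, so it applies to the entropy map, whose divergence is unbounded.

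\begin{theorem}[Weakly submodular functions, {cf.\ \cite[Section 7.4]{HSK}}]\label{thm:weak}
If $F$ is only weakly DR-submodular with parameter $\gamma$, Theorems~\ref{thm:sgd} and~\ref{thm:mirror} hold with \eqref{eq:main} replaced by
\[
\E F(x_\tau)\ge\frac{\gamma^2}{1+\gamma^2}\OPT-\frac{2\gamma}{1+\gamma^2}\left(\frac{R^2L+\OPT}{2T}+\frac{R\sigma}{\sqrt T}\right).
\]
\end{theorem}

This is the bound that the calculation in \cite{HSK} produces. The formula displayed there has $\gamma$ in place of $2\gamma$. That version would assert $0\ge1/8$ for $F(x)=x$ on $\K=[0,1]$ with $\Phi(x)=x^2/2$, $x_1=0$, $\sigma=0$ and $L=T=1$.

\section{Conclusion}

The linear function that gradient ascent follows can underestimate $F$ by at most the current value, and can overestimate it by at most a quadratic term that the projection pays for. Two consecutive iterates are therefore together worth $\OPT$, up to a telescoping term and the noise. This accounts for the factor $1/2$, in any norm.

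\section{Proofs}

We prove the sandwich and Theorem~\ref{thm:stat} first, then the main theorem, and then its two extensions.

\subsection{The sandwich and stationary points (Proof of Theorem~\ref{thm:stat})}

\begin{lemma}\label{lem:sandwich}
Let $F$ be monotone and weakly DR-submodular with parameter $\gamma$. For all $x,u\in\X$,
\begin{equation}\label{eq:two}
\gamma\big(F(u)-F(x)\big)\le\ip{\nabla F(x)}{u}\qquad\text{and}\qquad\ip{\nabla F(x)}{x}\le F(x)/\gamma .
\end{equation}
If $\gamma=1$ and $F$ is $L$-smooth, then \eqref{eq:sandwich} holds.
\end{lemma}

\begin{proof}
Let $w=x\vee u$, so that $0\le w-x\le u$. The mean value theorem on the segments $[x,w]$ and $[0,x]$ gives points $p\ge x\ge q$ for which, by monotonicity and \eqref{eq:dr},
\begin{gather*}
F(u)-F(x)\le F(w)-F(x)=\ip{\nabla F(p)}{w-x}\le\ip{\nabla F(x)}{u}/\gamma,\\
F(x)\ge F(x)-F(0)=\ip{\nabla F(q)}{x}\ge\gamma\ip{\nabla F(x)}{x}.
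\end{gather*}
This is \eqref{eq:two}. For $\gamma=1$, its first inequality is the lower half of \eqref{eq:sandwich}, and its second added to \eqref{eq:smooth} is the upper half.
\end{proof}

If $x$ is stationary, then every $u\in\K$ satisfies
\[
\gamma\big(F(u)-F(x)\big)\le\ip{\nabla F(x)}{u}\le\ip{\nabla F(x)}{x}\le F(x)/\gamma,
\]
which proves (i).

For (ii), combine \eqref{eq:proj} at $u=x_t$ with \eqref{eq:smooth} to get $F(x_{t+1})-F(x_t)\ge(\frac1\mu-\frac L2)\|x_{t+1}-x_t\|^2$. Since $F$ is bounded, $x_{t+1}-x_t\to0$. Along any subsequence with $x_t\to x$, inequality \eqref{eq:proj} therefore tends to $\mu\ip{\nabla F(x)}{u-x}\le0$, so $x$ is stationary. \qed

\subsection{The (stochastic) gradient method (Proof of Theorem~\ref{thm:sgd})}\label{sec:sgdproof}

Write $\beta_t=1/\mu_t$, $d_t=x_{t+1}-x_t$, $\xi_t=g_t-\nabla F(x_t)$ and $D_t=\frac12\|x^*-x_t\|^2$. At $u=x^*$, the right side of \eqref{eq:proj} equals $D_t-D_{t+1}-\frac12\|d_t\|^2$. Hence
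\begin{equation}\label{eq:step}
\ip{g_t}{x^*-x_{t+1}}\le\beta_t\Big(D_t-D_{t+1}-\frac12\|d_t\|^2\Big).
\end{equation}
Take $x=x_t$ in \eqref{eq:sandwich}, with $u=x^*$ in the lower half and $u=x_{t+1}$ in the upper half. Subtracting, and then applying \eqref{eq:step}, gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\OPT-F(x_t)-F(x_{t+1})
&\le\ip{\nabla F(x_t)}{x^*-x_{t+1}}+\frac L2\|d_t\|^2\\
&\le\beta_t(D_t-D_{t+1})+\ip{\xi_t}{x_t-x^*}+\Big[\ip{\xi_t}{d_t}-\frac{\beta_t-L}2\|d_t\|^2\Big].
\end{aligned}
\end{equation}
We sum the three terms on the right over $t=1,\dots,T$.
\begin{itemize}
\item With $\beta_0=0$, the first terms sum to at most $\sum_t(\beta_t-\beta_{t-1})D_t\le\beta_TR^2=R^2L+R\sigma\sqrt T$, because $\beta_t$ is nondecreasing and $0\le D_t\le R^2$.
\item The second term has mean zero by \eqref{eq:oracle}.
\item The bracket vanishes almost surely if $\sigma=0$. Otherwise, completing the square bounds it by $\|\xi_t\|_*^2/(2(\beta_t-L))$, whose mean is at most $R\sigma/(2\sqrt t)$. These means sum to at most $R\sigma\sqrt T$.
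\end{itemize}
Therefore
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\E\big[\OPT-F(x_t)-F(x_{t+1})\big]\le R^2L+2R\sigma\sqrt T .
\end{equation}
Since $F(x_{T+1})-F(x_1)\le\OPT$, the left side is at least $T\,\OPT-2T\,\E F(x_\tau)-\OPT$. Division by $2T$ gives \eqref{eq:main}. \qed

\medskip
The first claim of Remark~\ref{rem:variants} is \eqref{eq:sum} divided by $2T$. The second follows from the first, because $F(x_t)$ is nondecreasing when $\sigma=0$ by Theorem~\ref{thm:stat}(ii).

\subsection{The (stochastic) mirror method (Proof of Theorem~\ref{thm:mirror})}

Now let $D_t=D_\Phi(x^*,x_t)$. The optimality condition for $x_{t+1}$ in \eqref{eq:mirror}, followed by the definition of $D_\Phi$, gives
\[
\mu_t\ip{g_t}{x^*-x_{t+1}}\le\ip{\nabla\Phi(x_{t+1})-\nabla\Phi(x_t)}{x^*-x_{t+1}}=D_t-D_{t+1}-D_\Phi(x_{t+1},x_t).
\]
By strong convexity this implies \eqref{eq:step}. Everything after \eqref{eq:step} is valid in any norm, which proves (a).

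In case (b), $\beta_t$ is constant for $t\ge1$, so the bound on the first terms needs only $D_1\le R^2$. This holds because $\ip{\nabla\Phi(x_1)}{x^*-x_1}\ge0$ at the minimizer $x_1$. Each bracket has mean at most $R\sigma/(2\sqrt T)$. So \eqref{eq:sum} holds again, and with it \eqref{eq:main}. \qed

\subsection{Weakly submodular functions (Proof of Theorem~\ref{thm:weak})}

For general $\gamma$, inequalities \eqref{eq:two} and \eqref{eq:smooth} give the sandwich
\[
\gamma\big(F(u)-F(x)\big)\le\ip{\nabla F(x)}{u}\le F(u)+\Big(\frac1\gamma-1\Big)F(x)+\frac L2\|u-x\|^2 .
\]
The left side of \eqref{eq:chain} becomes $\gamma\,\OPT-(\gamma+\frac1\gamma)F(x_t)+F(x_t)-F(x_{t+1})$, and the right side is unchanged. Summing as before,
\[
\gamma T\,\OPT-\Big(\gamma+\frac1\gamma\Big)T\,\E F(x_\tau)-\OPT\le R^2L+2R\sigma\sqrt T ,
\]
which rearranges to the claim. \qed

\appendix

\section{Decreasing Steps Can Fail When the Radius Is the Range of the Mirror Map}\label{app:mirror}

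The two appendices justify our departures from the wording of \cite{HSK}. No proof above depends on them.

Let $\K$ be the probability simplex in $\X=[0,1]^3$ and let $\Phi(x)=\sum_i[x]_i\log[x]_i$. By Pinsker's inequality, $\Phi$ is $1$-strongly convex on $\K$ in the $\ell_1$ norm. Its range is $R^2=\log3$, and its minimizer $x_1$ is the uniform vector.

Given $T$, put $\Delta=10/\sqrt T$ and $F(x)=\Delta[x]_1$, so that $L=0$ and $\OPT=\Delta$. Let $g_t=\nabla F(x_t)+\xi_t$, with the $\xi_t$ independent and uniform on $\{-1,1\}^3$. Then $\sigma=1$, the decreasing steps are $\mu_t=R/\sqrt t$, and $[x_t]_i$ is proportional to $\exp(\sum_{s<t}\mu_s[g_s]_i)$.

Write $S_t=\sum_{s<t}\mu_s\xi_s$ and $v_t=\sum_{s<t}\mu_s^2$, so that $v_t\to\infty$. For $t\le T$, the true gradient adds at most $2R\Delta\sqrt T=20R$ to the exponent of the first coordinate. Hence
\[
\E\,[x_t]_1\le p_t:=\Pr\Big([S_t]_1\ge\max\{[S_t]_2,[S_t]_3\}-v_t^{1/4}\Big)+\exp\big(20R-v_t^{1/4}\big),
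\]
and $p_t$ does not depend on $T$. By the central limit theorem for bounded independent summands, $S_t/\sqrt{v_t}$ tends in law to a standard Gaussian vector. So $p_t\to1/3$, and
\[
\limsup_{T\to\infty}\frac{\E F(x_\tau)}{\OPT}\le\frac13 .
\]
Inequality \eqref{eq:main} would make this ratio at least $\frac12-\frac1{2T}-\frac R{10}$, whose limit exceeds $0.39$.

\section{A DR-Submodular Quadratic Whose Iterates Have No Limit}\label{app:spiral}

All norms here are Euclidean. We construct a nonconvergent run in $\R^3$ and then embed it in a submodular problem.

\paragraph{The constraint set.}
For $\theta\ge1$ let $z(\theta)=1/\cosh\theta$ and
\[
c(\theta)=(\tanh\theta\cos\theta,\ \tanh\theta\sin\theta,\ z(\theta)).
\]
This curve lies on the unit sphere, has unit speed, and satisfies $\|c''\|\le M$ for some $M\ge1$. Also $(\log z)'=-\tanh\theta\le-\frac12$. Let $\Gamma$ be the closure of the curve, which adds the equator, and let $\K_0$ be the convex hull of $\Gamma$. Put $\kappa=1-e^{-1/(2M)}$ and $C=\max\{2M,1/\kappa\}$. We claim that
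\begin{equation}\label{eq:reach}
\ip{r}{v-c(\theta)}\le\frac{C\|r\|}{z(\theta)}\,\|v-c(\theta)\|^2\qquad\text{for all }v\in\Gamma\text{ and }r\perp c'(\theta).
\end{equation}
By continuity we may take $v=c(s)$. If $|s-\theta|\le1/M$, Taylor's formula bounds the left side by $\frac M2\|r\|(s-\theta)^2$ and gives $\|v-c(\theta)\|\ge\frac12|s-\theta|$. This suffices since $z\le1$. Otherwise $\|v-c(\theta)\|\ge|z(s)-z(\theta)|\ge\kappa z(\theta)$, and \eqref{eq:reach} follows from Cauchy--Schwarz.

\paragraph{The iterates stay on the curve.}
Let $\varepsilon=1/(4C)$, $h(x)=\frac12(\|x\|^2-\varepsilon[x]_3^2)$, $\mu=1/10$ and $\delta=\mu\varepsilon/(1+\mu)\le1/88$. For $x=c(\theta)$ with $\theta\ge2$,
\[
x+\mu\nabla h(x)=(1+\mu)w,\qquad\text{where }w=x-(0,0,\delta z(\theta)).
\]
Let $x^+$ be a point of $\Gamma$ nearest to $w$, and let $r=w-x^+$. Then $\|r\|\le\delta z(\theta)$, so $(1-2\delta)z(\theta)\le[x^+]_3\le z(\theta)$. Hence $x^+=c(\theta^+)$ with $\theta\le\theta^+\le\theta+1$, and $\|r\|\le2\delta z(\theta^+)$. Minimality gives $r\perp c'(\theta^+)$. For $v\in\Gamma$ we have $\ip{x^+}{v-x^+}=-\frac12\|v-x^+\|^2$, so \eqref{eq:reach} yields
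\[
\ip{(1+\mu)w-x^+}{v-x^+}=\ip{\mu x^++(1+\mu)r}{v-x^+}\le\Big(-\frac\mu2+2C\mu\varepsilon\Big)\|v-x^+\|^2=0 .
\]
The left side is affine in $v$, so it is nonpositive on all of $\K_0$. Thus $x^+=\mathcal P_{\K_0}(x+\mu\nabla h(x))$. Gradient ascent on $h$ from $c(2)$ therefore visits points $c(\theta_t)$ with $0\le\theta_{t+1}-\theta_t\le1$.

\paragraph{The submodular problem.}
Let $\mathbf 1=(1,1,1,1)$, and let $U$ be a $4\times3$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1$. Set
\[
\X=[0,2]^4,\qquad\K=\mathbf 1+U\K_0\subset\X,\qquad F(y)=h(U^{\top}y)+10\ip{\mathbf 1}{y}-\tfrac12\ip{\mathbf 1}{y}^2 .
\]
On $\X$ we have $\|U^\top y\|\le2$ and $0\le\ip{\mathbf 1}{y}\le8$. So $F\ge0$, and each partial derivative is at least $-2+10-8=0$. The Hessian $U\,\mathrm{diag}(1,1,1-\varepsilon)\,U^\top-\mathbf 1\mathbf 1^\top$ has nonpositive entries and norm $4$. Hence $F$ is monotone, DR-submodular and $4$-smooth, and $\mu<1/4$.

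The last two terms of $F$ have gradient parallel to $\mathbf 1$, which the projection onto $\K$ discards. Gradient ascent on $F$ from $\mathbf 1+Uc(2)$ thus visits the points $\mathbf 1+Uc(\theta_t)$. No point $\mathbf 1+Uc(\theta)$ is stationary, because $\frac{d}{d\theta}h(c(\theta))=-\varepsilon z(\theta)z'(\theta)>0$. Theorem~\ref{thm:stat}(ii) then forces $\theta_t\to\infty$. The increments of $\theta_t$ are at most $1$, so $[c(\theta_t)]_1$ is infinitely often above $\frac12$ and infinitely often below $-\frac12$. The iterates have no limit.

\end{document}
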